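# Distribution-free bounds for the Gehan score with censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Leng and Ying (2010) tune the ℓ₁ regularized Gehan estimator by referring its score to a large-sample χ² law. We ask how large censoring can make the score at the true parameter in a finite sample. The errors are assumed independent, identically distributed, continuous, and independent of the censoring times given the covariates.

We prove that longer follow-up of any subject increases the Gehan score in convex order. For log-rank scores weighted by a positive function $w(r)$ of the number at risk, this holds for all designs exactly when $w(r)/r$ is nondecreasing. We also prove that the probability of the Gehan score lying outside any convex set is at most $\mathrm e$ times that for an explicit weighted sum of independent uniform variables. No universal constant below $9/4$ is possible.

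These results need no condition on the sample size, dimension or design. They give a χ² tail bound, with factor 4.47, for the score standardized by the design alone, and a tuning parameter that does not depend on the error or censoring distribution.

**Keywords:** Accelerated failure time model; Convex order; Gehan statistic; Grünbaum's inequality; Lasso; Tuning parameter selection

## 1 Introduction

In the accelerated failure time model, the survival times satisfy

$$\log T_i=\beta_0^TX_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where $n\ge2$ and $X_i\in\mathbb R^p$. We condition on the covariates, center them so that $\sum_iX_i=0$, and write $X$ for the $n\times p$ design matrix. With censoring times $C_i\in[0,\infty]$, one observes $T_i\wedge C_i$ and $\Delta_i=1\{T_i\le C_i\}$. A subject with $C_i=0$ is never at risk. Our standing assumption is the following.

**(C1)** The $\varepsilon_i$ are independent with a common continuous distribution function $F$, and $(\varepsilon_1,\dots,\varepsilon_n)$ is independent of $(C_1,\dots,C_n)$.

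Censoring may therefore depend on the covariates in any way. Put $c_i=\log C_i-\beta_0^TX_i$ and $e_i(\beta)=\log(T_i\wedge C_i)-\beta^TX_i$. The Gehan (1965) score and the associated loss are

$$G(\beta)=\sum_{i,j}\Delta_i(X_i-X_j)1\{e_i(\beta)\le e_j(\beta)\},\qquad L(\beta)=n^{-2}\sum_{i,j}\Delta_i\{e_j(\beta)-e_i(\beta)\}_+ .$$

The loss is convex with subgradient $n^{-2}G(\beta)$ (Fygenson and Ritov 1994; Jin et al. 2003). We abbreviate $G=G(\beta_0)$.

Cai et al. (2009) and Xu et al. (2010) selected variables by adding an ℓ₁ penalty to $L$. A distinctive proposal of Xu et al., building on Wei et al. (1990), is to judge a penalized fit by the size of its score. They studentize the score with a variance estimate $B_{Gn}$ from the unpenalized fit and use the resulting χ²-type statistic in an information criterion. The justification is asymptotic with $p$ fixed, and $B_{Gn}$ is singular once $p$ exceeds the number of failures. The exact law of $G$ depends on $F$, on $\beta_0$ and on the censoring. This leads to our question: *how does that law change with the censoring, and how large can censoring make $G$?*

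Without censoring, $G$ has the law of the Wilcoxon statistic

$$W=\sum_{i=1}^n(2\pi_i-n-1)X_i,$$

where $\pi$ is a uniform random permutation. Wang et al. (2020) used this fact to choose the penalty by simulation, as Belloni and Chernozhukov (2011) had done for quantile regression. With censoring, the penalty is commonly chosen by cross-validation (Suder and Molstad 2022).

Some finite-sample tools exist for censored data. Permutation tests are exact for exchangeable observations (see Dobler and Pauly 2018), but exchangeability generally fails here, because $c_i$ depends on $X_i$ even when $C_i$ does not. Jennrich (1984) and ter Schure et al. (2024) obtained valid tests under unequal censoring from specially constructed statistics. For a penalized estimator, however, it is the gradient of the loss itself that must be controlled. Martingale exponential inequalities do this coordinate by coordinate for bounded covariates, as in Huang et al. (2013) for the Cox model. Satten et al. (2026) gave a decomposition showing that censoring lowers the asymptotic variance of a related Wilcoxon-type score.

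We compare the entire finite-sample law of the unmodified score with that of

$$\Xi=(n+1)\sum_{i=1}^n\xi_iX_i,\qquad \xi_i\ \text{independent and uniform on }[-1,1].$$

This vector is very close in scale to the uncensored score, since $\operatorname{Cov}\Xi=(1+1/n)\operatorname{Cov}W$. Under (C1) we show that $G$ increases in convex order with each censoring time, and that $P(G\notin K)\le \mathrm e\,P(\Xi\notin K)$ for every convex Borel set $K$. To our knowledge both results are new.

Section 2 states these comparisons, and Sect. 3 applies them to the χ² criterion and the choice of penalty. Section 4 treats heavy censoring and other weights. Section 5 gives examples on sharpness, and Sect. 6 discusses limitations. The Appendix contains the proofs.

## 2 Comparison inequalities for the Gehan score

Let $D=\sum_i\Delta_i$, and let $I_1,\dots,I_D$ be the failing subjects in increasing order of $e_i=e_i(\beta_0)$. Let $R_k=\{j:e_j\ge e_{I_k}\}$ be the $k$th risk set, with size $r_k$ and covariate mean $\bar X_{R_k}$. Define

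$$G^{(d)}=\sum_{k\le d\wedge D}r_k(X_{I_k}-\bar X_{R_k}),\qquad G_w=\sum_{k\le D}w(r_k)(X_{I_k}-\bar X_{R_k}).$$

Then $G=G^{(n)}$, and $G=G_w$ for $w(r)=r$. Terms with $r_k=1$ vanish. We write $G_w(c)$ when the censoring vector $c\in[-\infty,\infty]^n$ is fixed. The convex order $Y\le_{cx}Y'$ means that $E\Phi(Y)\le E\Phi(Y')$ for all convex $\Phi:\mathbb R^p\to\mathbb R$.

**Theorem 1** (Monotonicity). *Assume* (C1) *and let $w(2),\dots,w(n)$ be positive. The following are equivalent:*

- **a.** *$G_w(c)\le_{cx}G_w(c')$ for every design and all $c\le c'$ (coordinatewise);*
- **b.** *$w(r)/r$ is nondecreasing on $\{2,\dots,n\}$.*

**Remark 1.** The weights $w(r)=r^\tau$, $0\le\tau\le1$, run from the log-rank weight through that of Tarone and Ware (1977) to Gehan's. For $n\ge3$, only Gehan's satisfies (a). Second moments do not reveal this distinction. Indeed, with $R(t)$ the risk set at $t$ and $\Lambda$ the cumulative hazard,

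$$\operatorname{Cov}G_w=E\int w(|R(t)|)^2\sum_{i\in R(t)}(X_i-\bar X_{R(t)})^{\otimes2}\,d\Lambda(t),$$

which increases with follow-up for every nondecreasing $w$.

Let $W_d=\sum_{k\le d}\sum_{l>k}(X_{\pi_k}-X_{\pi_l})$. This is the score of a sample followed without loss until its $d$th failure, so $W_n$ has the law of $W$.

**Corollary 1** (Least favorable censoring). *Under* (C1)*, for $0\le d\le d'\le n$,*

$$G^{(d)}\le_{cx}W_d\le_{cx}W_{d'}\le_{cx}\Xi .$$

Convex order does not by itself compare tail probabilities. The next theorem does, by a separate argument.

**Theorem 2** (Tail comparison). *Under* (C1)*, for every convex Borel set $K\subset\mathbb R^p$,*

$$P\big(G^{(d)}\notin K\text{ for some }0\le d\le n\big)\le(1+1/n)^n\,P(\Xi\notin K).$$

*In particular, $P(G\notin K)\le \mathrm e\,P(\Xi\notin K)$.*

**Remark 2.** The proof starts from the conditional-expectation scores of Prentice (1978), whose weights differ from Gehan's by a censoring factor (Prentice and Marek 1979). We observe that these scores are the centroids of a nested sequence of polytopes, and that the Gehan score lies in the convex hull of the rescaled centroids. Grünbaum's (1960) inequality then plays the part that symmetry plays in Lévy's maximal inequality.

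## 3 The χ² criterion and tuning parameter selection

Let $q=\operatorname{rank}X\ge1$. Replacing the estimated variance in the statistic of Xu et al. by $\operatorname{Cov}\Xi$ gives

$$T^\circ(\beta)=\frac{3}{(n+1)^2}\,G(\beta)^T(X^TX)^-G(\beta),$$

where the minus sign denotes a generalized inverse. No preliminary fit is needed.

**Theorem 3** (χ² bound). *Under* (C1)*, for all $t\ge0$,*

$$P\{T^\circ(\beta_0)\ge t\}\le\frac{2\mathrm e^3}{9}P(\chi_q^2\ge t)\le4.47\,P(\chi^2_q\ge t).$$

**Remark 3.** Suppose that a submodel is rejected when the infimum of $T^\circ$ over it exceeds the upper $\alpha/4.47$ point of $\chi^2_q$. Then, with probability at least $1-\alpha$, no submodel containing $\beta_0$ is rejected. This holds whatever the leverages are.

For the ℓ₁ penalty the relevant measure of the score is $\|G\|_\infty$. In the rest of this section, scale the columns so that $\sum_iX_{il}^2=n$. For $0<\alpha<1$ let $Q_\alpha(Y)=\inf\{t:P(Y>t)\le\alpha\}$, and define

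$$\lambda_\alpha=n^{-2}Q_{\alpha/\mathrm e}(\|\Xi\|_\infty),\qquad \lambda^W_\alpha=n^{-2}Q_\alpha(\|W\|_\infty),\qquad \lambda_\alpha^*=n^{-2}\sup Q_\alpha(\|G\|_\infty).$$

The supremum is over all error and censoring laws satisfying (C1). Thus $\lambda^*_\alpha$ is the smallest threshold, depending only on the design, that bounds the gradient with probability $1-\alpha$ throughout the model. Up to normalization, $\lambda^W_\alpha$ is the uncensored quantile of Wang et al. (2020). The value $\lambda_\alpha$ can be simulated at the cost of one matrix–vector product per draw.

**Theorem 4** (Calibration). *Under* (C1)*,*

$$\lambda^W_\alpha\le\lambda^*_\alpha\le\lambda_\alpha\le\lambda^W_{\alpha/3}+\frac{5\log(120p/\alpha)}{n},\qquad \lambda_\alpha\le\Big(1+\frac1n\Big)\sqrt{\frac{2\log(2\mathrm ep/\alpha)}{3n}} .$$

Each coordinate of $n^{-2}W$ has standard deviation about $(3n)^{-1/2}$. When $\log(p/\alpha)=o(\sqrt n)$, protection against all censoring patterns therefore costs at most a factor of three in $\alpha$ and a lower-order term.

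For completeness we record the resulting error bound, which follows by the standard argument for Lipschitz losses (Belloni and Chernozhukov 2011; Wang et al. 2020). Fix $\nu>1$ and let $\hat\beta$ minimize $L(\beta)+\nu\lambda_\alpha\|\beta\|_1$. Let $S$ be the support of $\beta_0$, let $s=|S|$, and put

$$\mathcal C=\{h:(\nu-1)\|h_{S^c}\|_1\le(\nu+1)\|h_S\|_1\}.$$

**(C2)** The $C_i$ are independent, and there are positive constants $M,b,f_0,p_0,\phi$ and an interval $\mathcal I$ of length $2b$ such that:

- $F$ has density at least $f_0$ on $\mathcal I$, and $P(c_i\ge\sup\mathcal I)\ge p_0$ for all $i$;
- $|X_{il}|\le M$ for all $i,l$, and $\|Xh\|_2^2\ge n\phi\|h\|_2^2$ for all $h\in\mathcal C$.

**Theorem 5** (Estimation error). *Assume* (C1)*. If $s=0$, then $\hat\beta=0$ with probability at least $1-\alpha$. If $s\ge1$ and* (C2) *holds, put $\kappa=b\phi p_0^2f_0^2$ and*

$$\rho=\frac1\kappa\Big\{2(\nu+1)+\frac{16\nu}{\nu-1}\Big\}\sqrt{\frac{s\log(2\mathrm ep/\alpha)}{n}} .$$

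*Provided that $4\nu M\sqrt s\,\rho\le(\nu-1)b$, we have $\|\hat\beta-\beta_0\|_2<\rho$ with probability at least $1-2\alpha$.*

## 4 Extensions

### 4.1 Heavily censored data

When failures are few, Corollary 1 supplies a reference law with a much smaller variance:

$$\operatorname{Cov}W_d=\frac{X^TX}{n-1}\sum_{r=n-d+1}^nr(r-1).$$

For $d\ll n$ this is about $(3d/n)\operatorname{Cov}W$. Although $D$ is random, it can be used to select $d$. Define the conditional value-at-risk (Rockafellar and Uryasev 2000)

$$\mu_d=\inf_t\big\{t+\alpha^{-1}E(\|W_d\|_\infty-t)_+\big\}.$$

**Theorem 6.** *Assume* (C1) *and let the $C_i$ be independent. For $0<\alpha'<1$, put $\ell=\log(2/\alpha')$ and $\hat d=n\wedge\lfloor(\sqrt D+3\sqrt{\ell/2})^2\rfloor$. Then $P(\|G\|_\infty>\mu_{\hat d})\le\alpha+\alpha'$.*

### 4.2 Other weight functions

The log-rank score fails the monotonicity in Theorem 1, but it has a tail comparison of its own. Let $\Xi'=\sum_i(1-E_i)X_i$, where the $E_i$ are independent standard exponential variables.

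**Theorem 7.** *Assume* (C1)*. Let $1\ge w_1\ge\dots\ge w_D\ge0$ be weights that may depend on all the data. For every convex Borel set $K\subset\mathbb R^p$,*

$$P\Big\{\sum_{k\le D}w_k(X_{I_k}-\bar X_{R_k})\notin K\Big\}\le \mathrm e\,P(\Xi'\notin K).$$

*No smaller universal constant is possible.*

## 5 Three examples

### 5.1 Two subjects

Take $n=2$, $X_1=-X_2=1/2$ and no censoring. Then $|G|=1$, whereas

$$P(|\Xi|\ge1)=P(|\xi_1-\xi_2|\ge2/3)=4/9 .$$

With $K=(-1,1)$, the constant $(1+1/n)^n=9/4$ of Theorem 2 is attained. The log-rank score has absolute value $1/2$, and $P(|\Xi'|\ge1/2)=P(|E_1-E_2|\ge1)=1/\mathrm e$. Hence the constant of Theorem 7 is attained as well.

### 5.2 A rare exposure

Let $X_i=1\{i=1\}-1/n$, and let all $c_i$ equal a point $c$ with $F(c)=n^{-1/2}$. Then $D\to\infty$ in probability, and subject 1 is censored with probability tending to one. In that case each failure contributes $-1$, so $G=-D$.

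It follows that $P(G<0)\to1$, while $P(\Xi<0)=1/2$. Even for large $n$, therefore, Theorem 2 cannot hold with a constant below 2.

The example also shows why Theorem 3 standardizes by the design. The variance estimate of Xu et al. is the normalized sum of squared contributions. Even if it is evaluated at $\beta_0$, the studentized statistic equals $D^2/D=D$, which diverges.

### 5.3 The scale factor

Let $X=I-n^{-1}\mathbf 1\mathbf 1^T$ and $\Phi(x)=\sum_{i<j}|x_i-x_j|$. Then $\Phi(W)=(n^3-n)/3=E\Phi(\Xi)$. Thus, for every $n$, the factor $n+1$ in $\Xi$ is the smallest for which Corollary 1 holds for all designs.

## 6 Discussion

Under (C1), the uncensored sample is least favorable for the Gehan score in convex order. Its smoothed version $\Xi$ bounds the probability of leaving any convex set to within a factor $\mathrm e$. Since these bounds cover the worst case, they are conservative when many subjects are lost early, and Theorem 6 recovers only part of that loss.

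The results concern the score at $\beta_0$. In particular, Theorem 3 does not reduce the degrees of freedom for fitted parameters. The results apply to each margin of the multiple events model of Xu et al., but not to their clustered or recurrent events scores.

Two questions remain open. We have located the best universal constant in Theorem 2 only within $[9/4,\mathrm e]$. We also do not know whether $\Xi$ can be replaced there by $W$, with some universal constant.

## Appendix

Let $[n]=\{1,\dots,n\}$. Write $u_i$ for the $i$th unit vector of $\mathbb R^n$, $1_R$ for the indicator vector of $R\subset[n]$, and $R-i$ for $R\setminus\{i\}$. Define

$$g(i,R)=|R|u_i-1_R,\qquad a_k=\sum_{l\le k\wedge D}g(I_l,R_l).$$

Then $G^{(k)}=X^Ta_k$. With $\omega(r)=w(r)/r$ for $r\ge2$ and $\omega(1)=\omega(2)$, we also have $G_w=X^T\sum_k\omega(r_k)g(I_k,R_k)$. Convex functions and convex sets pull back under $X^T$, so it suffices to prove the comparisons in $\mathbb R^n$. Put $R_k=\emptyset$ for $k>D$. Continuity of $F$ gives $R_{k+1}\subset R_k-I_k$ almost surely.

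### Proofs of Theorem 1 and Corollary 1

The idea is to find a class of value functions that is preserved by a failure, by censoring and by the passage of time.

**Proposition 1.** *Given $(R_1,I_1,\dots,R_{k-1},I_{k-1},R_k)$ with $R_k\ne\emptyset$, the index $I_k$ is uniform on $R_k$.*

**Proof.** Condition on $c$, fix such a history, and take distinct $i,j\in R_k$. If this history occurs and $I_k=i$, then almost surely $\varepsilon_j>\varepsilon_i$ and $c_i,c_j\ge\varepsilon_i$. Exchanging $\varepsilon_i$ and $\varepsilon_j$ leaves the history unchanged and makes $I_k=j$. The exchange is a measure-preserving involution, so the two outcomes are equally likely. ∎

For a function $H(x,R)$ of $x\in\mathbb R^n$ and $R\subset[n]$, with $r=|R|$, define three order-preserving operators:

$$\mathsf JH(x,R)=\frac1r\sum_{i\in R}H\big(x+\omega(r)g(i,R),\,R-i\big),\qquad \mathsf JH(x,\emptyset)=H(x,\emptyset),$$

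$$\mathsf C_AH(x,R)=H(x,R\cap A),\qquad \mathsf B_\eta H(x,R)=\sum_{k=0}^r\binom rk\eta^k(1-\eta)^{r-k}\,\mathsf J^kH(x,R).$$

Let $\mathcal H$ be the class of $H$ such that

1. $H$ is convex in $x$;
2. $H(x,R')\le H(x,R)$ whenever $R'\subset R$;
3. $H\le\mathsf JH$.

Since $\sum_{i\in R}g(i,R)=0$, Jensen's inequality shows that every convex function $\Phi(x)$ belongs to $\mathcal H$.

**Proposition 2.** *If $\omega$ is positive and nondecreasing, then $\mathsf J$, $\mathsf C_A$ and $\mathsf B_\eta$ map $\mathcal H$ into itself, for all $A\subset[n]$ and $\eta\in[0,1]$.*

**Proof.** Let $\emptyset\ne R'\subset R$ have sizes $r'$ and $r$, and put $\theta=\omega(r')/\omega(r)\in(0,1]$. For $i\in R'$, direct expansion gives

$$g(i,R')=\frac{r'}r\,g(i,R)+\frac1r\sum_{j\in R\setminus R'}g(j,R).$$

Write $x_j=x+\omega(r)g(j,R)$. The set $R'-i$ is contained in $R$, in $R-i$, and in $R-j$ for each $j\in R\setminus R'$. Hence, for any $H$ with properties 1 and 2,

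$$H\big(x+\omega(r')g(i,R'),R'-i\big)\le(1-\theta)H(x,R)+\frac{\theta r'}rH(x_i,R-i)+\frac\theta r\sum_{j\in R\setminus R'}H(x_j,R-j).$$

Averaging over $i\in R'$ gives

$$\mathsf JH(x,R')\le(1-\theta)H(x,R)+\theta\,\mathsf JH(x,R).\tag{1}$$

Now let $H\in\mathcal H$. All three operators clearly preserve property 1.

*The operator $\mathsf J$.* For $R'\neq\emptyset$, property 2 of $\mathsf JH$ follows from (1) and $H\le \mathsf JH$. For $R'=\emptyset$, use $H(x,\emptyset)\le H(x,R)\le\mathsf JH(x,R)$. Property 3 follows by applying $\mathsf J$ to $H\le\mathsf JH$.

*The operator $\mathsf C_A$.* The function $H'=\mathsf C_AH$ has property 2. To check property 3, put $R'=R\cap A$. If $R'=\emptyset$, Jensen's inequality gives $H'(x,R)\le\mathsf JH'(x,R)$. Otherwise, (1) applied to $H'$ gives

$$H'(x,R)=H(x,R')\le\mathsf JH(x,R')=\mathsf JH'(x,R')\le(1-\theta)H'(x,R)+\theta\,\mathsf JH'(x,R).$$

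Property 3 follows because $\theta>0$.

*The operator $\mathsf B_\eta$.* By the first case, $\mathsf J^kH(x,R)$ is nondecreasing in both $k$ and $R$. The law $\operatorname{Bin}(r,\eta)$ increases stochastically in $r$, which gives property 2. For $R\ne\emptyset$,

$$\mathsf J\mathsf B_\eta H(x,R)=E\,\mathsf J^{1+N}H(x,R),\qquad N\sim\operatorname{Bin}(r-1,\eta).$$

Since $1+N$ is stochastically larger than $\operatorname{Bin}(r,\eta)$, property 3 holds. ∎

**Proof of Theorem 1.** Assume (b). After applying $F$, we may take the errors uniform on $(0,1)$ and $c,c'\in[0,1]^n$. Let $0=t_0<\dots<t_m=1$ include all the $c_i$ and $c_i'$. Put

$$A_l=\{i:c_i\ge t_l\},\qquad \eta_l=\frac{t_l-t_{l-1}}{1-t_{l-1}} .$$

The subjects at risk just after $t_{l-1}$ are the survivors in $A_l$, and none of them is censored before $t_l$. Given the past, they fail in $(t_{l-1},t_l]$ independently with probability $\eta_l$. Given the number of such failures, the failing subjects are drawn uniformly without replacement. Therefore, for convex $\Phi$,

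$$E\,\Phi\Big(\sum_k\omega(r_k)g(I_k,R_k)\Big)=\big(\mathsf C_{A_1}\mathsf B_{\eta_1}\cdots\mathsf C_{A_m}\mathsf B_{\eta_m}\Phi\big)(0,[n]).$$

For $c'$ the same formula holds with sets $A_l'\supset A_l$. By Proposition 2 all the intermediate functions lie in $\mathcal H$, and $\mathsf C_{A_l}H\le\mathsf C_{A'_l}H$ for $H\in\mathcal H$. Since the operators preserve order, backward induction on $l$ gives (a).

Conversely, suppose that $\omega(r-1)>\omega(r)$ for some $3\le r\le n$. Take $X_i=1\{i=1\}-1/n$ and $\Phi(x)=\{-x-\omega(r)\}_+$. On the uniform scale, let $c_i=\eta1\{i<r\}$ and $c_i'=\eta1\{i\le r\}$.

Under $c$, subject 2 is the only failure with probability $\eta(1-\eta)^{r-2}$, and then $\Phi(G_w)=\omega(r-1)-\omega(r)>0$. Under $c'$, we have $\Phi(G_w)=0$ unless there are at least two failures, so $E\Phi(G_w)=O(\eta^2)$. Thus (a) fails for small $\eta$. ∎

**Proof of Corollary 1.** Take $\omega\equiv1$ and a convex $\Phi$. Put $Y_0=\mathsf J^d\Phi(0,[n])$ and $Y_k=\mathsf J^{d-k}\Phi(a_k,R_k-I_k)$ for $1\le k\le d$, reading $R_k-I_k$ as empty when $k>D$. By Propositions 1 and 2,

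$$E(Y_k\mid R_1,I_1,\dots,R_k)=\mathsf J^{d-k+1}\Phi(a_{k-1},R_k)\le Y_{k-1}.$$

Hence $E\Phi(a_d)\le\mathsf J^d\Phi(0,[n])$. The right side is the expectation for a sample followed without loss until its $d$th failure, and it is nondecreasing in $d$. This proves the first two comparisons.

For the last, let $\pi$ be the vector of ranks of the $\xi_i$. Then $(n+1)E(\xi_i\mid\pi)=2\pi_i-n-1$, so $W=E(\Xi\mid\pi)$ and Jensen's inequality applies. ∎

### Proofs of Theorems 2 and 7

We use two published inequalities. Let $Y$ be a random vector in $\mathbb R^n$ and let $v\ne0$.

- If $Y$ is uniform on a convex body, then $P(v^TY>v^TEY)\ge\{n/(n+1)\}^n$ (Grünbaum 1960).
- If $Y$ has a log-concave density, then $P(v^TY>v^TEY)\ge1/\mathrm e$ (Lovász and Vempala 2007).

A *rule* consists of a set $R_1$ and deterministic functions that choose $R_{k+1}\subset R_k-I_k$ from $I_1,\dots,I_k$. Given a rule, let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. As long as $R_k\ne\emptyset$, let $I_k$ maximize $V_j$ over $j\in R_k$. Put $V_{I_0}=1$.

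**Proposition 3.** *In this construction, $I_k$ is uniform on $R_k$ given the past. Conditionally on $I_1,\dots,I_k$:*

- **a.** *$V$ is uniform on a convex polytope with nonempty interior;*
- **b.** *the ratios $B_l=V_{I_l}/V_{I_{l-1}}$, $l\le k$, are independent with densities $r_lx^{r_l-1}$ on $(0,1)$;*
- **c.** *given these ratios, each remaining $V_j$ is uniform on $(0,V_{I_{l(j)}})$, where $l(j)$ is the last $l\le k$ with $j\in R_l$, or $0$ if there is none.*

**Proof.** Up to a null set, the conditioning event is that $V$ lies in the polytope

$$\{v\in[0,1]^n:\ v_j\le v_{I_l}\ \text{for all }j\in R_l,\ l\le k\}.$$

This gives (a). The polytope is invariant under permutations of the coordinates in $R_k-I_k$, so $I_{k+1}$ is uniform on $R_{k+1}$. Its constraints reduce to $v_{I_1}\ge\dots\ge v_{I_k}$ and $v_j\le v_{I_{l(j)}}$ for the remaining $j$, which gives (c).

Integrating out the remaining coordinates leaves a density proportional to $\prod_lv_{I_l}^{m_l}$, where $m_l=r_l-r_{l+1}-1$ for $l<k$ and $m_k=r_k-1$. The change of variables to the ratios has Jacobian $\prod_lB_l^{k-l}$. The total exponent of $B_l$ is $\sum_{j\ge l}m_j+k-l=r_l-1$, which proves (b). ∎

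**Proof of Theorem 2.** *Step 1: reduction to a rule.* By Proposition 1, the law of the sequence $(R_k,I_k)$ is determined by the conditional law of each risk set given the preceding history. Draw in advance, independently for each of the finitely many possible histories, a set from that conditional law. These draws form a random rule. Running it with an independent $V$ reproduces the law of the sequence, by Proposition 3. It therefore suffices to treat a fixed rule. Put $\xi_i=2V_i-1$ and $Y=(n+1)\xi$.

*Step 2: the centroids.* Let $M_0=0$, and for $1\le k\le D$ let $M_k=E(Y\mid I_1,\dots,I_k)$. Put $s_k=\prod_{l\le k}r_l/(r_l+1)$, with $s_0=1$. By Proposition 3, the conditional mean of $\xi_{I_l}$ is $2s_l-1$, and that of each remaining $\xi_j$ is $s_{l(j)}-1$. Up to sign, these are the scores of Prentice (1978). Since $s_{k-1}-s_k=s_k/r_k$,

$$M_k-M_{k-1}=\gamma_k^{-1}g(I_k,R_k),\qquad \gamma_k=\frac{r_k}{(n+1)s_k}.$$

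*Step 3: the convex hull.* We have $\gamma_1=(r_1+1)/(n+1)\le1$ and $\gamma_{k+1}/\gamma_k=(r_{k+1}+1)/r_k\le1$. Summation by parts gives

$$a_k=(1-\gamma_1)M_0+\sum_{1\le l<k}(\gamma_l-\gamma_{l+1})M_l+\gamma_kM_k,\tag{2}$$

which is a convex combination. Let $K\subset\mathbb R^n$ be a nonempty convex Borel set; the empty case is trivial. If some $a_k\notin K$, then some $M_l\notin K$.

*Step 4: the first exit.* Consider a history $(I_1,\dots,I_l)$, possibly empty, at which $M_l$ lies outside $K$ for the first time. By separation, there is $v\ne0$ with $v^Ty\le v^TM_l$ for all $y\in K$. Given this history, $Y$ is uniform on a convex body with centroid $M_l$. Grünbaum's inequality gives

$$P(Y\notin K\mid I_1,\dots,I_l)\ge\{n/(n+1)\}^n .$$

These first-exit histories are disjoint events. Summing over them gives

$$P(\text{some }M_l\notin K)\le(1+1/n)^nP(Y\notin K).$$

Together with Step 3 and $X^TY=\Xi$, this proves the theorem. ∎

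**Proof of Theorem 7.** Put $M'_k=\sum_{l\le k}g(I_l,R_l)/r_l$. As in (2), the weighted score is a convex combination of $X^TM'_0,\dots,X^TM'_D$, whatever the weights are. So it suffices to bound the probability that some $M'_k$ leaves a convex set. This event depends only on the sequence $(R_k,I_k)$, and Step 1 applies.

Take $Y_i=1+\log V_i$, so that $X^TY$ has the law of $\Xi'$. Given $I_1,\dots,I_k$, the density of $Y$ is log-affine on a convex set and hence log-concave. Put $\Lambda_l=\sum_{m\le l}1/r_m$. By Proposition 3, the conditional mean of $Y_{I_l}$ is $1-\Lambda_l$, and that of each remaining $Y_j$ is $-\Lambda_{l(j)}$. Thus $E(Y\mid I_1,\dots,I_k)=M'_k$, and Step 4 applies with the constant $1/\mathrm e$. Sharpness was shown in Sect. 5.1. ∎

### Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $\Psi$ be the class of even, nonnegative, convex functions on $\mathbb R$ with a finite convex second derivative. We use two results of Pinelis (1994; Corollaries 4.3 and 4.5 of the arXiv version). First, if $\sigma$ is a vector of independent random signs and $\Pi_0$ is an orthogonal projection of rank $q$, then $E\psi(\|\Pi_0\sigma\|_2)\le E\psi(\chi_q)$ for all $\psi\in\Psi$. Second, for $u\ge0$,

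$$\inf\{E\psi(\chi_q)/\psi(u):\ \psi\in\Psi,\ \psi(u)>0\}\le(2\mathrm e^3/9)\,P(\chi_q\ge u).\tag{3}$$

Let $\Pi=X(X^TX)^-X^T$ and $\psi\in\Psi$. The composition of $\psi$ with a seminorm is convex, so Corollary 1 gives

$$E\psi\big(\sqrt{T^\circ(\beta_0)}\big)\le E\psi(\sqrt3\,\|\Pi\xi\|_2).$$

Let $z\in\mathbb R^m$ be the unit vector proportional to $(2^{-1},\dots,2^{-m})$, and put $\zeta_i=\sum_{l\le m}z_l\sigma_{il}$ for independent signs $\sigma_{il}$. Then $\|\Pi\zeta\|_2=\|(\Pi\otimes zz^T)\sigma\|_2$, and $\Pi\otimes zz^T$ is an orthogonal projection of rank $q$. As $m\to\infty$, the vector $\zeta$ converges boundedly to a vector with the law of $\sqrt3\,\xi$. Hence $E\psi(\sqrt{T^\circ(\beta_0)})\le E\psi(\chi_q)$. Markov's inequality and (3) finish the proof. ∎

**Proof of Theorem 4.** The uncensored case gives $\lambda_\alpha^W\le\lambda_\alpha^*$. Theorem 2, applied to a cube, gives $\lambda^*_\alpha\le\lambda_\alpha$. The explicit bound on $\lambda_\alpha$ follows from $E\exp(t\xi_i)\le\exp(t^2/6)$ and a union bound.

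For the remaining inequality, let $\xi_i=2V_i-1$ and let $\pi$ be the ranks of the $V_i$. The ranks are independent of the order statistics $V_{(k)}$, and

$$\Xi-W=\sum_iX_i\delta_{\pi_i},\qquad\delta_k=2\{(n+1)V_{(k)}-k\}.$$

Put $\ell=\log(120p/\alpha)$ and $m=\max_k|\delta_k|$. The empirical distribution function $F_n$ of the $V_i$ satisfies $P\{\sup_{0\le t\le1}|F_n(t)-t|>y\}\le2\exp(-2ny^2)$ (Massart 1990). Since $k/(n+1)\in[(k-1)/n,k/n]$, we get $m\le(n+1)\sqrt{2\ell/n}$ outside an event of probability at most $2\mathrm e^{-\ell}$.

Condition on $\delta$ and let $x$ be a column of $X$. Since $\sum_ix_i=0$, we may center $\delta$. The coordinates of a randomly permuted vector are negatively associated (Joag-Dev and Proschan 1983). Consequently, the moment generating function of a linear combination with coefficients of one sign is at most the product of the marginal ones. Separating the positive and negative $x_i$ by the Cauchy–Schwarz inequality and applying Hoeffding's lemma, we obtain

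$$E\Big\{\exp\Big(t\sum_ix_i\delta_{\pi_i}\Big)\Bigm|\delta\Big\}\le\exp(t^2m^2n).$$

Thus $|\sum_ix_i\delta_{\pi_i}|\le2m\sqrt{n\ell}$ outside an event of probability at most $2\mathrm e^{-\ell}$. Combining the bounds over the $p$ columns gives

$$\|\Xi-W\|_\infty\le2\sqrt2\,(n+1)\ell\le5n\ell,$$

except with probability at most $2(p+1)\mathrm e^{-\ell}\le\alpha/30$. The claim follows because $1/3+1/30<1/\mathrm e$. ∎

### Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Put $\psi_{ij}(z)=\Delta_i(e_j-e_i+z)_++\Delta_j(e_i-e_j-z)_+$, which is almost surely differentiable at $0$. The function $\varphi_{ij}(z)=\psi_{ij}(z)-\psi_{ij}(0)-\psi_{ij}'(0)z$ is nonnegative, is 2-Lipschitz and vanishes at $0$. With $z_{ij}=(X_i-X_j)^Th$, define

$$\Gamma(h)=L(\beta_0+h)-L(\beta_0)-n^{-2}G^Th=n^{-2}\sum_{i<j}\varphi_{ij}(z_{ij}).$$

By Theorem 4, $n^{-2}\|G\|_\infty\le\lambda_\alpha$ with probability at least $1-\alpha$. On this event, convexity of the penalized loss shows that every $h$ on the segment from $0$ to $\hat\beta-\beta_0$ satisfies

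$$0\le\Gamma(h)\le\lambda_\alpha\{(\nu+1)\|h_S\|_1-(\nu-1)\|h_{S^c}\|_1\}.\tag{4}$$

Hence $h\in\mathcal C$, which settles the case $s=0$. Now let $s\ge1$, and put $\bar\rho=2\nu\sqrt s\rho/(\nu-1)$ and $\epsilon_n=\sqrt{\log(2\mathrm ep/\alpha)/n}$.

*Curvature.* Let $h\in\mathcal C$ with $\|h\|_2=\rho$. Then $\|h\|_1\le\bar\rho$ and $|z_{ij}|\le2M\bar\rho\le b$. Consider the event that $c_i,c_j\ge\sup\mathcal I$ and $\varepsilon_i,\varepsilon_j\in\mathcal I$. On this event, with $y=\varepsilon_j-\varepsilon_i$,

$$\varphi_{ij}(z)=|y+z|-|y|-z\operatorname{sgn}y .$$

For $|z|\le b$, this integrates to $z^2$ over $y\in[-b,b]$. On that interval the subdensity of $y$ on the event is at least $bp_0^2f_0^2$. Since $\sum_{i<j}z_{ij}^2=n\|Xh\|_2^2$, we obtain $E\Gamma(h)\ge\kappa\rho^2$.

*Fluctuation.* Let $Z=\sup_{\|h\|_1\le\bar\rho}\{E\Gamma(h)-\Gamma(h)\}$. Divide the pairs $i<j$ into $n$ classes $\mathcal M$ according to $i+j$ modulo $n$. Within a class the pairs are disjoint. Their terms are therefore independent, and $\sum_{\mathcal M}(X_{il}-X_{jl})^2\le2n$ for each $l$.

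We apply Jensen's inequality over the classes, then symmetrization, then the one-sided contraction inequality (Ledoux and Talagrand 1991, proof of Theorem 4.12). The last says that applying 1-Lipschitz maps vanishing at zero to the terms of a Rademacher process does not increase the mean of a convex increasing function of its supremum. For $t>0$ and independent signs $\sigma_{ij}$, this gives

$$E\mathrm e^{tZ}\le\max_{\mathcal M}E\exp\Big\{\frac{4t\bar\rho}n\Big\|\sum_{\mathcal M}\sigma_{ij}(X_i-X_j)\Big\|_\infty\Big\}\le2p\exp(16t^2\bar\rho^2/n).$$

Thus $Z\le8\bar\rho\epsilon_n$ with probability at least $1-\alpha/\mathrm e$.

*Conclusion.* Suppose that both events hold and that $\|\hat\beta-\beta_0\|_2\ge\rho$. Take $h$ on the segment with $\|h\|_2=\rho$. Theorem 4 gives $\lambda_\alpha<2\epsilon_n$, so (4) yields

$$\kappa\rho^2\le\Gamma(h)+Z<\Big\{2(\nu+1)+\frac{16\nu}{\nu-1}\Big\}\sqrt s\,\epsilon_n\rho=\kappa\rho^2,$$

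which is a contradiction. ∎

**Proof of Theorem 6.** For fixed $d$, Corollary 1 gives $E(\|G^{(d)}\|_\infty-t)_+\le E(\|W_d\|_\infty-t)_+$ for every $t$. Markov's inequality then gives $P(\|G^{(d)}\|_\infty>\mu_d)\le\alpha$. The corollary also shows that $\mu_d$ is nondecreasing in $d$.

The count $D$ is a sum of independent Bernoulli variables; let $m=ED$. By the Chernoff and Bernstein inequalities, with probability at least $1-\alpha'$,

$$m-\sqrt{2m\ell}\le D\le m+\sqrt{2m\ell}+\ell/3 .$$

On this event, $\sqrt D\le\sqrt m+\sqrt{\ell/2}$ and $\sqrt m\le\sqrt D+2\sqrt{\ell/2}$. The nonrandom integer $d_0=n\wedge\lfloor(\sqrt m+\sqrt{\ell/2})^2\rfloor$ then satisfies $D\le d_0\le\hat d$. Hence $G=G^{(d_0)}$ and $\mu_{\hat d}\ge\mu_{d_0}$, and the result follows by a union bound. ∎
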